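# Plan and Verify: Optimal Instance-Dependent Regret for Multi-Armed Bandits with Cost Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard bandit policy looks for the arm with the highest reward. In multi-armed bandits with cost subsidy (MAB-CS) it looks for the cheapest arm whose mean is at least a fixed fraction of the unknown best mean. The best known guarantee, for Cost-Ordered Feasibility (COF), has order $H\log T$ for a gap-dependent quantity $H$, and does not match the known lower bounds. We determine the optimal coefficient $V$ of $\log T$ for every weighting of cost and quality regret. It is at most one ninth of the COF coefficient and can be smaller by an arbitrary factor. We then give an algorithm whose regret bound never exceeds the COF bound and replaces its leading term by
$$(1+O(\varepsilon))V\log T+O\big(\varepsilon^{-2}(H+KV)L\big).$$
Here $K$ is the number of arms, and $L$ is logarithmic in the inverse gaps and doubly logarithmic in $T$. Finite-horizon lower bounds show that neither $HL$ nor $KV$ can be dropped.

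## 1 Introduction

Multi-armed bandits model repeated choices among actions with unknown rewards. Often each action also has a known price, and the best action is worth paying for only if the cheaper ones are much worse. Choosing a message carrier or a language model is a decision of this kind.

**Cost-subsidy framework:** Sinha et al. [3] formalized this objective as MAB-CS. An arm is feasible if its mean is at least $(1-\alpha)\mu^*$, where $\mu^*$ is the best mean and $\alpha\in(0,1)$ is known. Cost regret measures spending above the price of the cheapest feasible arm. Quality regret measures reward below the threshold.

**Gaps in prior work:** Sinha et al. [3] showed that the worst-case regret has order $K^{1/3}T^{2/3}$, up to logarithms. Juneja, Joe-Wong and Yağan gave logarithmic instance-dependent bounds, first for PE-CS [2] and then for COF [1, Theorem 3.2]. They leave open the mismatch between their upper and lower bounds, and the analysis of cost-biased sampling. They also suggest that the gaps $\mu^*-\mu_k$ are missing from the lower bounds.

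**Contributions:** Section 2 gives the exact asymptotic lower bound and two finite-horizon lower bounds. Section 3 presents Plan and Verify (PV-CS), which attains the exact constant with a finite-time guarantee. Together these results locate the cost of resolving the gaps $\mu^*-\mu_k$: it need not be multiplied by $\log T$, but it cannot always avoid the factor $L$. Section 4 shows that the earlier upper and lower bounds are each loose by unbounded factors. Section 5 covers related work and Section 6 concludes. Proofs are in the appendices.

## 2 Theoretical Framework and Lower Bounds

**Cost and quality regret:** There are $K\ge2$ arms with known costs $c_1\le\dots\le c_K$ and unknown means $\mu_k\ge0$. The horizon $T\ge2$ is known. Write $\rho=1-\alpha$ and $\Lambda=\log T$.

Let $a$ be the least index with $\mu_a\ge\rho\mu^*$, and fix a best arm $i^*$, so that $i^*\ge a$. Arms $j<a$ are *cheap* and arms $k>a$ are *expensive*. A cheap arm of highest mean is denoted $\dagger$. Define
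$$q_k=(\rho\mu^*-\mu_k)^+,\qquad \Delta_k=\mu^*-\mu_k,\qquad f_k=\mu_a-\rho\mu_k .$$
Note that $q_k\le\rho\Delta_k\le f_k$.

With $n_k(T)$ the number of pulls of arm $k$, cost regret is $\sum_k(c_k-c_a)^+\,\mathbb E n_k(T)$ and quality regret is $\sum_kq_k\,\mathbb E n_k(T)$. For $\lambda>0$ we combine them as
$$\mathrm{Reg}(T)=\sum_k r_k\,\mathbb E n_k(T),\qquad r_k=(c_k-c_a)^++\lambda q_k .$$

An instance is *regular* if $\mu_a>\rho\mu^*$. Otherwise a denominator in the COF bound vanishes. A policy is *consistent* if $\mathbb E n_k(T)=o(T^\gamma)$ for all $k\ne a$ and $\gamma>0$ on every regular instance.

**Reward models:** We treat two models together.

- *Model G.* Rewards $X$ satisfy $\mathbb E e^{\theta(X-\mathbb EX)}\le e^{\theta^2/8}$ for all $\theta$. Set $d(x,y)=2(x-y)^2$ and $\kappa=1$.
- *Model B.* Rewards lie in $[0,1]$, and $d$ is the Bernoulli divergence. We take $d(x,y)=\infty$ if $x\neq y$ and either lies outside $[0,1]$. Set $\kappa=\min\{\min_k\mu_k,\ 1-\mu^*,\ |1-\mu_a/\rho|\}$.

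Rewards in $[0,1]$ belong to both models. Lower bounds concern Gaussian arms of variance $1/4$ in Model G, and Bernoulli arms with means in $(0,1)$ in Model B. Write $d_\uparrow(x,y)$ for $d(x,y)$ if $y>x$ and for $0$ otherwise. Define $d_\downarrow$ likewise with $y<x$.

**Definition 2.1 (The quantities $H$ and $L$).** Let $g_j=q_j$ for $j<a$. For $k>a$ let $g_k=\min\{f_k,\max(\Delta_k,q_\dagger)\}$, where $q_\dagger=\infty$ if $a=1$. Set
$$v_k=\max(1,g_k^{-2}),\quad H=\sum_{k\ne a}r_kv_k,\quad \xi=1+\frac{c_K-c_1}{\lambda},\quad L=\log\big(5K\xi\Lambda\max_{k\neq a}v_k\big).$$

**Definition 2.2 (Certificates).** Let $W$ be the set of nonnegative vectors $(w_k)_{k\ne a}$ satisfying
$$w_k\ge 1/d(\mu_k,\mu_a/\rho)\qquad(k>a),\tag{1}$$
$$w_j\,d_\uparrow(\mu_j,\rho x)+\sum_{k>a}w_k\,d_\downarrow(\mu_k,x)\ge1\qquad(j<a,\ \mu_a\le x\le\mu^*).\tag{2}$$
Set $V=\inf_{w\in W}\langle r,w\rangle$.

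**Lower bounds for MAB-CS:** The first bound is the Graves–Lai bound [4] worked out for this problem.

**Theorem 2.3 (Coupled lower bound).** For a consistent policy on a regular instance, every finite limit point of $(\mathbb En_k(T)/\log T)_{k\ne a}$ lies in $W$. If the costs are distinct, then $\liminf_T\mathrm{Reg}(T)/\log T\ge V$.

**Proof sketch:** A cheap arm $j$ becomes feasible if we raise it to $\rho x$ and simultaneously lower every mean above $x$ to $x$. The level $x$ cannot go below $\mu_a$, because arm $a$ is pulled linearly often.

Constraint (1) and the case $x=\mu^*$ of (2) are due to [2]. The case $j=\dagger$, $x=\mu_\dagger/\rho$ is the joint bound of [1]. The other levels couple the cheap and expensive arms.

The second bound concerns the cost of finding a good certificate.

**Theorem 2.4 (Finite-horizon lower bounds).** Take Gaussian arms, $\alpha=1/2$ and $\lambda=1$. Suppose a policy satisfies $\mathrm{Reg}(T)\le AKH\log T$ on all regular instances, for some constant $A$. There are a universal $c>0$ and a $z_0(A)>0$ such that the following hold whenever $z<z_0(A)$ and $1/z$ is a positive integer.

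1. For means $(\frac14-z^7,\frac12,\frac12-z^4)$ and costs $(0,1,2)$ we have $V\le zH$. Yet $\mathrm{Reg}(T)\ge cHL$ for every $T\in[z^{-15},e^{1/z}]$.
2. For $K=z^{-4}+3$ and $T=\lceil e^{1/z^2}\rceil$, some instance has $\mathrm{Reg}(T)\ge cKV$ and $\mathrm{Reg}(T)\ge(V\log T+HL)/z$.

**Proof sketch for part 1:** Arm 1 is so close to the threshold that it must be pulled about $z^{-14}$ times. If arm 3 were secretly the best arm, those pulls would incur far more quality regret. The policy must therefore exclude that possibility with error probability $O(z)$.

## 3 Plan and Verify

PV-CS first finds the optimal arm at low confidence. It then plans a cheap certificate for that arm and checks it on fresh samples.

**Locating the optimal arm:** Algorithm 1 is a variant of COF. Its cost order, gating set and best-arm filter are those of [1]. Let $m_{k,n}$ be the average of the first $n$ rewards of arm $k$ in the current call, and let $\beta_n=\sqrt{b/n}$.

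> **Algorithm 1: Locate$(b)$.** For episodes $\ell=1,\dots,K$, set $G=\{\ell+1,\dots,K\}$ and repeat for rounds $n=1,2,\dots$:
>
> 1. If $G$ is empty, return $\ell$.
> 2. Bring $\ell$ and every arm of $G$ up to $n$ samples.
> 3. If $\rho\max_{k\in G}m_{k,n}-m_{\ell,n}>\beta_n$, reject $\ell$ and start the next episode.
> 4. Delete from $G$ every $k$ with $m_{\ell,n}-\rho m_{k,n}>\beta_n$ (gate) or $\max_{i\in G}m_{i,n}-m_{k,n}>\beta_n$ (filter).

**Planning a certificate:** Suppose Locate$(b)$ has returned $\hat a$, and arm $k$ now has $n_k$ samples with mean $m_k$. Let $\hat q_j,\hat\Delta_k,\hat f_k,\hat g_k$ be the plug-in estimates with $\hat a$ in place of $a$, and let $\hat q_\dagger=\min_{j<\hat a}\hat q_j$. Define planning prices $\hat p$ and sampling prices $\sigma$ by
$$\hat p_j=\sigma_j=\lambda\hat q_j\quad(j<\hat a),$$
$$\hat p_k=c_k-c_{\hat a},\qquad \sigma_k=\hat p_k+\lambda\max(\rho\hat\Delta_k,\hat q_\dagger)\quad(k>\hat a).$$
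The estimates and prices are computed once. The following quantities are updated as samples arrive:
$$h_k=\varepsilon\sqrt{b/n_k},\quad u_k=m_k+2h_k,\quad l_k=m_k-5h_k\ \ (k>\hat a),\quad l_{\hat a}=m_{\hat a}-3h_{\hat a}.$$

Program (P) minimizes $\langle\hat p,w\rangle$ over $w\ge0$ subject to
$$1/d_\uparrow(u_k,l_{\hat a}/\rho)\le w_k\le h_{\hat a}^{-2}\qquad(k>\hat a),\tag{3}$$
$$w_j\,d_\uparrow(u_j,\rho x)+\sum_{k>\hat a}w_k\,d_\downarrow(l_k,x)\ge1\qquad(j<\hat a,\ x\ge l_{\hat a}).\tag{4}$$
A constraint in (4) that contains an infinite divergence counts as satisfied. Let $U$ be the value of (P) and $\hat w$ its minimizer of least Euclidean norm.

> **Algorithm 2: PV-CS$(\lambda,\varepsilon)$.**
>
> 1. For phases $i=0,1,\dots$, set $L_i=2^i\log(K\xi\Lambda)$ and $b_i=6L_i/\varepsilon^2$. If $b_i>\Lambda/20$, go to Step 5. Otherwise run Locate$(b_i)$ on fresh samples for at most $e^{L_i}$ pulls. As soon as a call returns an arm $\hat a$, keep its samples, set $b=b_i$ and go to Step 2.
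> 2. Bring $\hat a$ up to the largest sample count and compute the estimates. If $\hat a=1$, solve (P) and go to Step 4.
> 3. Start with $B=\lambda/(K\hat q_\dagger)$. Bring each $k\ne\hat a$ up to $\lceil bB/\sigma_k\rceil$ samples, bring $\hat a$ up to the largest count, and solve (P). If $U>B\max(1,4Kb/\Lambda)$, double $B$ and repeat.
> 4. Draw $n_k+\lceil\hat w_k\Lambda\rceil$ fresh samples of each $k\ne\hat a$, and $n_{\hat a}+\lceil\Lambda/h_{\hat a}^2\rceil$ of $\hat a$. If every fresh mean $m'_k$ satisfies $|m'_k-m_k|\le2h_k$, commit to $\hat a$.
> 5. Otherwise run Locate$(2\Lambda)$ on fresh samples and commit to its output.
>
> Steps 2–4 are abandoned for Step 5 if they would exceed $e^{4L_i}$ pulls, if some $\hat q_j$ is zero, or if (P) is infeasible.

Step 3 is the cost-biased part: it gives every arm the same regret budget. This finds inexpensive arms that can refute a cheap arm even though they are not the best arm.

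**Expected regret:** From here on, $C$ denotes a universal constant.

**Theorem 3.1.** Let $\lambda>0$ and $0<\varepsilon\le10^{-3}$. On every regular instance and at every horizon, PV-CS satisfies
$$\mathrm{Reg}(T)\le9H\log T+K\sum_kr_k .\tag{5}$$
If also $\varepsilon\le\kappa/1000$, which is automatic in Model G, then
$$\mathrm{Reg}(T)\le\Big(1+\frac{110\varepsilon}{\kappa}\Big)V\log T+\frac{C}{\varepsilon^2}(H+KV)L+K\sum_kr_k .\tag{6}$$

A small change controls every arm separately. *Restricted PV-CS* adds the constraints $w_k\hat g_k^2\le2$ to (P), and replaces Step 3 by a single solution of (P). Let $V^\circ=\inf\{\langle r,w\rangle:w\in W,\ w_k\le g_k^{-2}\ \forall k\}$. Lemma A.4 gives $V\le V^\circ\le H$.

**Theorem 3.2.** In the setting of Theorem 3.1, restricted PV-CS has $\mathbb En_k(T)\le9v_k\log T+K$ for every $k\ne a$. If $\varepsilon\le\kappa/1000$, it also satisfies
$$\mathrm{Reg}(T)\le(1+110\varepsilon/\kappa)V^\circ\log T+C\varepsilon^{-2}HL+K\sum_kr_k .$$

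**Comparison with lower bounds:** The leading term of (6) is exact.

**Corollary 3.3.** Let the costs be distinct and $\varepsilon=\min\{10^{-3},\Lambda^{-1/3}\}$. Then PV-CS is consistent. On every regular Gaussian or Bernoulli instance with $\kappa>0$,
$$\lim_{T\to\infty}\mathrm{Reg}(T)/\log T=V.$$
Call $(y_1,y_2)$ achievable on such an instance if some consistent policy has cost regret at most $(y_1+o(1))\log T$ and quality regret at most $(y_2+o(1))\log T$. The closure of the achievable set is
$$\mathcal R=\Big\{(y_1,y_2):\ \exists w\in W,\ \sum_k(c_k-c_a)^+w_k\le y_1,\ \sum_kq_kw_k\le y_2\Big\}.$$

By (5), PV-CS meets the hypothesis of Theorem 2.4. For fixed $\varepsilon$, bound (6) is tight up to a constant throughout part 1 of that theorem, and up to the factor $L$ in part 2.

**Bounds compared to prior work:** For Bernoulli rewards, [1, Theorem 3.2] bounds the two regrets by $\sum_k(c_k-c_a)^+N_k$ and $\sum_kq_kN_k$. Here $N_j=16\Lambda/q_j^2+K$ for cheap arms, and for expensive arms
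$$N_k=\max\Big\{\min\Big\{\frac{(3\sqrt A+1)^2\Lambda}{\sum_{i=1}^A\Delta_{\phi(i),\dagger}^2},\ \frac{16\Lambda}{\Delta_k^2}\Big\},\ \frac{16\Lambda}{f_k^2}\Big\}+K.$$
The $A$ gaps $\Delta_{\phi(i),\dagger}$ all lie in $(0,q_\dagger]$, so $N_k\ge9v_k\Lambda+K$ for every $k\ne a$.

Thus (5) is never worse than the weighted COF bound, and Theorem 3.2 implies both COF inequalities at once. The coefficient of $\log T$ falls from at least $9H$ to the optimal value $V\le H$.

## 4 Worked Instances

We report no simulations. Two Gaussian instances with $\alpha=1/2$, $\lambda=1$ and costs $(0,1,2)$ show the size of the improvement.

**The earlier upper bound is loose:** Take the instance of Theorem 2.4(1). The COF bound on cost regret is at least $9z^{-8}\log T$. The set $W$ has a least element, with $w_1=z^{-14}/2$ and $w_3\le2$, and $V^\circ=V$. Both versions of PV-CS therefore have cost regret at most $(2+o(1))\log T$, however small $z$ is.

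**The earlier lower bounds are loose:** Take means $(\frac14-z^2,\frac12,\frac12+z)$ with $z$ small. The sum in the joint bound of [1] includes the optimal arm, so that bound is vacuous. The individual bounds give a coefficient of order $1/z$. However, (2) at $x=\frac12$ reads
$$2z^4w_1+2z^2w_3\ge1.$$
So either the cost coefficient is at least $z^{-2}/4$, or the quality coefficient is at least $z^{-3}/8$.

Separately, a cost coefficient $O(1)$ is achievable by taking $w_1=z^{-4}/2$. A quality coefficient $O(1/z)$ is achievable by Lemma A.4. Hence no consistent policy is within a constant factor of optimal for both regrets, and a trade-off such as the weight $\lambda$ must be chosen.

## 5 Related Work

**Instance-optimal learning:** Graves and Lai [4] introduced programs like Definition 2.2. The pattern of estimating, testing and falling back comes from Lattimore and Szepesvári [8] and Dong and Ma [9]. Karnin [7] separates search from verification in pure exploration. Wagenmaker and Foster [10] showed that learning an optimal allocation has its own finite-time cost. The guarantees of [8–10] concern regret in an observed reward. They do not apply as stated to MAB-CS, where the loss is unobserved and discontinuous in the means.

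**Near-optimal arms:** Mason et al. [6] and Al Marjani et al. [5] identify all arms within a margin of the best. The alternatives behind (2) appear in [5] for that problem. Both papers also find a search cost linear in $K$, the effect behind Theorem 2.4(2). In their setting all samples have the same known price. Here the price depends on the unknown means, which causes the extra logarithm in Theorem 2.4(1).

**Cost-sensitive exploration:** Kanarios et al. [11] minimize the total cost of identifying the best arm, without a feasibility threshold.

## 6 Conclusions and Future Work

We determined the optimal logarithmic trade-off between cost and quality regret in MAB-CS, and attained it with a finite-time bound that improves on that of COF.

The numerical constants are conservative, and the planning steps run only at extremely large horizons. A practical version remains to be designed. We also have not shown that the factor $\varepsilon^{-2}$ in (6), or the factor $L$ on $KV$, is necessary. In the Bernoulli model, the exact constant is proved only for $\kappa>0$.

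## References

1. I. Juneja, C. Joe-Wong, O. Yağan. Cost-ordered feasibility for multi-armed bandits with cost subsidy. arXiv:2605.07171, 2026.
2. I. Juneja, C. Joe-Wong, O. Yağan. Pairwise elimination with instance-dependent guarantees for bandits with cost subsidy. ICLR, 2025.
3. D. Sinha, K. A. Sankararaman, A. Kazerouni, V. Avadhanula. Multi-armed bandits with cost subsidy. AISTATS, 2021.
4. T. L. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.
5. A. Al Marjani, T. Kocák, A. Garivier. On the complexity of all ε-best arms identification. arXiv:2202.06280, 2022.
6. B. Mason, L. Jain, A. Tripathy, R. Nowak. Finding all ε-good arms in stochastic bandits. NeurIPS, 2020.
7. Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
8. T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
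9. K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326, 2022.
10. A. Wagenmaker, D. J. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. arXiv:2304.12466, 2023.
11. K. Kanarios, Q. Zhang, L. Ying. Cost aware best arm identification. arXiv:2402.16710, 2024.
12. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
13. A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. Math. Oper. Res., 2019.
14. W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

## A Mathematical Preliminaries

**Lemma A.1 (Change of measure [12, 13]).** Take two Gaussian or two Bernoulli instances $\mu,\mu'$ and a stopping time $\tau\le T$. If $Z\in[0,1]$ is determined by the history up to $\tau$, then
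$$\sum_k\mathbb E[n_k(\tau)]\,d(\mu_k,\mu'_k)\ge\mathrm{kl}(\mathbb EZ,\mathbb E'Z).$$
Moreover $\mathrm{kl}(x,y)\ge\max\{2(x-y)^2,\ x\log(1/y)-\log2\}$.

**Lemma A.2 (Chernoff–Hoeffding [14]).** In either model, the average $m$ of $n$ rewards with mean $\mu$ satisfies
$$\mathbb P(m\le y)\le e^{-nd_\uparrow(y,\mu)},\qquad\mathbb P(m\ge y)\le e^{-nd_\downarrow(y,\mu)}.$$
Also $d(x,y)\ge2(x-y)^2$, $d_\uparrow(y,\cdot)$ is nondecreasing, and $d_\downarrow(y,\cdot)$ is nonincreasing.

**Lemma A.3 (Perturbation).** Let $t=\varepsilon/\kappa$ and write $d(x,y)=\varphi(x,y)(x-y)^2$. In Model B, assume that $x,y,x',y'\in[\kappa/2,1-\kappa/2]$ and $|x-x'|,|y-y'|\le14\varepsilon$. Then $\varphi(x,y)\le2/\kappa$ and $\varphi(x,y)\le e^{28t}\varphi(x',y')$. Consequently, if $(y-x)^+\le(y'-x')^++\zeta$ with $\zeta\ge0$, then
$$\sqrt{d_\uparrow(x,y)}\le e^{14t}\sqrt{d_\uparrow(x',y')}+\zeta\sqrt{2/\kappa}.$$
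The same holds for $d_\downarrow$ with the differences reversed.

*Proof.* In Model G, $\varphi=2$. In Model B, Taylor's formula gives
$$\varphi(x,y)=\int_0^1\frac{1-s}{z_s(1-z_s)}\,ds,\qquad z_s=y+s(x-y).$$
On the given interval, $z(1-z)\ge\kappa/4$ and $\log(z(1-z))$ is $(2/\kappa)$-Lipschitz. ∎

**Lemma A.4 (A simple certificate).** The vector $w^\circ_k=g_k^{-2}$ lies in $W$.

*Proof.* It suffices to treat $d(x,y)=2(x-y)^2$. Constraint (1) follows from $g_k\le f_k$. If $\mu_a=\mu^*$, then (2) involves only $x=\mu^*$ and is immediate.

Otherwise $i^*>a$ and $g_{i^*}\le q_\dagger\le q_j$. The numbers $(\rho x-\mu_j)^+$ and $\mu^*-x$ sum to at least $q_j$. Twice the sum of their squares is therefore at least $q_j^2$, which gives (2). ∎

## B Lower Bound Proofs

**Proof of Theorem 2.3.** Let $w$ be a finite limit point. Let $\mu'$ be regular, with $\mu'_a=\mu_a$ and an optimal arm other than $a$. Lemma A.1 with $Z=n_a(T)/T$, together with consistency, gives $\sum_{k\ne a}w_kd(\mu_k,\mu'_k)\ge1$.

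For (1), we may assume the divergence is finite. Raise $\mu_k$ to some $y>\mu_a/\rho$. Arm $a$ becomes infeasible, and the instance is regular for all but finitely many $y$. Let $y\downarrow\mu_a/\rho$.

For (2), set $\mu'_k=\min(\mu_k,x)$ for $k>a$ and $\mu'_j=\max(\mu_j,\rho x)+\delta$. Leave the other means unchanged. For small $\delta>0$ the best mean is $x$, and $j$ is strictly feasible. The instance is regular unless $\rho x$ equals a cheap mean. Let $\delta\downarrow0$. The finitely many exceptional levels lie below $\mu^*$ and follow by continuity from the right.

With distinct costs, $r_k>0$ for all $k\ne a$. Any subsequence along which $\mathrm{Reg}(T)/\log T$ is bounded therefore has a limit point in $W$. ∎

**Proof of Theorem 2.4(1).** Put $\delta=z^7$ and $\Delta=z^4$. Call the given instance $\nu$. Obtain $\nu'$ from it by setting $\mu_3=\frac12+\Delta$. Obtain $\nu''$ from it by setting $\mu_1=\frac14+\delta$. All three are regular, with optimal arms $2,2,1$.

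For $\nu$ we have $H=z^{-7}+z^{-8}$, $V\le z^{-7}/2+2\le zH$ and $L=O(\log(1/z))$. The other two have $H'=O(z^{-8})$ and $H''=O(z^{-14})$.

Let $N=\lfloor\delta^{-2}/64\rfloor\le T/2$ and $E=\{n_1(T)>N\}$. Under $\nu''$, the event $E^c$ costs at least $T/2$. Hence $\mathbb P''(E^c)=O(Az\log(1/z))\le1/4$.

Stop the policy just before pull $N+1$ of arm 1. The stopped history determines $E$, and its divergence between $\nu$ and $\nu''$ is at most $8N\delta^2\le1/8$. Lemma A.1 gives $\mathbb P(E)\ge1/2$.

Under $\nu'$, each pull of arm 1 costs at least $\Delta/2$, so $E$ costs at least $z^{-10}/128$. The regret on $\nu'$ is $O(Az^{-9})$, so $\mathbb P'(E)=O(Az)$. Lemma A.1 now gives
$$8\Delta^2\,\mathbb En_3(T)\ge\tfrac12\log(1/z)-O(\log(2+A)).$$
Since $r_3=1$, the regret on $\nu$ is $\Omega(z^{-8}\log(1/z))=\Omega(HL)$. ∎

**Proof of Theorem 2.4(2).** Put $\Delta=z^4$, $\delta=z^5$ and $M=z^{-4}$. Define $\nu_0$ as follows.

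| Arm | Mean | Cost |
|---|---|---|
| $1$ | $1/4+\delta/2$ | $0$ |
| $2$ | $1/2$ | $1$ |
| each of $M$ middle arms | $1/2$ | $1+\Delta$ |
| $K$ | $1/2+\Delta$ | $2$ |

Obtain $\nu_i$ by raising middle arm $i$ to $\frac12+2\delta$. Obtain $\bar\nu$ from $\nu_0$ by lowering arm $K$ to $\frac12$. The optimal arm is 1 in $\bar\nu$ and 2 in the other instances. All are regular, with $H$ polynomial in $1/z$. By Markov's inequality, $\mathbb P_0(n_1>T/2)$ and $\bar{\mathbb P}(n_1\le T/2)$ are at most $T^{-1/2}$.

Let $N=\lfloor\Lambda/(100\Delta^2)\rfloor$ and $E=\{n_K\le N,\ n_1\le T/2\}$. Stopping just before pull $N+1$ of arm $K$, Lemma A.1 gives
$$\mathbb P_0(E)\Lambda/2-\log2\le2N\Delta^2\le\Lambda/50.$$
Hence $\mathbb P_0(n_K>N)\ge3/4$.

Let $N'=\lfloor M/(64\delta^2)\rfloor$. Let $F$ be the event that $n_K>N$ or that the middle arms receive more than $N'$ pulls in total. Stop just before middle pull $N'+1$. The stopped history determines $F$. Under $\nu_0$, some middle arm $i$ has expected stopped count at most $N'/M$. The stopped divergence from $\nu_0$ to $\nu_i$ is then at most $1/8$, so $\mathbb P_i(F)\ge1/2$. On $\nu_i$,
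$$\mathrm{Reg}(T)\ge\tfrac12\min(N,N'\Delta)=\Omega(z^{-10}).$$

For $\nu_i$, take $w_1=8/\delta^2$, $w_i=2/\delta^2$ and all other weights equal to 3. This vector lies in $W$: arm $i$ satisfies (2) for $x\le\frac12+\frac32\delta$, and arm 1 satisfies it for larger $x$. Thus $V=O(z^{-6})$. Also $H=O(z^{-8})$ and $L=O(\log(1/z))$. Both claims follow. ∎

## C Analysis for PV-CS

### C.1 Bound the Samples of Locate

**Lemma C.1.** Consider the $2(K-1)$ differences
$$m_{j,n}-\rho m_{i^*,n}\ \ (j<a),\qquad m_{a,n}-\rho m_{k,n}\ \ (k>a),\qquad m_{i^*,n}-m_{k,n}\ \ (k\ne i^*).$$
Suppose each is within $\beta_n$ of its mean for every round $n$ used. Then Locate$(b)$ can return only $a$, and it pulls each $k\ne a$ at most $4b/g_k^2+1$ times.

*Proof.* In an episode $\ell<a$, neither deletion test can remove $i^*$, so $\ell$ is not returned. It is rejected once $2\beta_n<q_\ell$. Any $k\in G$ is filtered once $2\beta_n<\Delta_k$.

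In episode $a$, rejection is impossible, and $k$ leaves $G$ once $2\beta_n<f_k$. A cheap arm $j$ is used only in episodes $\ell\le j$, and $\Delta_j\ge q_j$. The bound follows because samples are reused across episodes. ∎

**Lemma C.2 (Fallback).** Step 5 pulls each $k\ne a$ at most $8v_k\Lambda+K$ times in expectation, including the pulls after it commits.

*Proof.* For $T\le24$ we have $T\le8\Lambda$, so assume $T\ge25$. Let $S_n$ be $n$ times one of the centred differences, or its negative. Then $e^{\theta S_n-n\theta^2/4}$ is a supermartingale.

Take $\theta=\frac43\sqrt{b/N}$. For $n\in[N,4N]$ we have $\theta\sqrt{bn}-n\theta^2/4\ge8b/9$. By Ville's inequality with $b=2\Lambda$, the chance that $S_n>\sqrt{bn}$ somewhere in this block is at most $T^{-16/9}$. So the hypothesis of Lemma C.1 fails with probability at most
$$4(K-1)\lceil\log_4T\rceil T^{-16/9}\le(K-1)/T.$$
The expected count is thus at most $8v_k\Lambda+1+(K-1)$. ∎

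### C.2 Bound the Regret of a Good Phase

If any phase is run, then $\Lambda>10^7$. In each phase that is run, $e^{L_i}\ge K\xi\Lambda$ and $4\le b_i\le\Lambda/20$.

Give each arm two independent reward streams in phase $i$, one for Steps 1–3 and one for Step 4. Call the phase *good* if, in every such stream, the average of the first $n$ rewards is within $\varepsilon\beta_n$ of the mean for all $n\le2e^{4L_i}$. By Lemma A.2,
$$\mathbb P(\text{phase }i\text{ is bad})\le8Ke^{4L_i}e^{-12L_i}\le e^{-7L_i}.\tag{7}$$

For the rest of this subsection, fix a good phase in which Locate returns. By Lemma C.1, $\hat a=a$. Let $p_j=\lambda q_j$ for $j<a$ and $p_k=c_k-c_a$ for $k>a$.

**Lemma C.3 (Accuracy).** Whenever the estimates are computed or (P) is solved, $|m_k-\mu_k|\le h_k$ and $h_a\le h_k$ for all $k$. Moreover,
$$h_j\le2\varepsilon q_j\ \ (j<a),\qquad h_k\le2\varepsilon\max(\Delta_k,q_\dagger)\ \ (\text{all }k),\qquad\max(\rho h_k,h_a)\le2\varepsilon f_k\ \ (k>a).$$
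The estimates of $q_j$, $g_k$ and $\max(\rho\Delta_k,q_\dagger)$ have relative error at most $4\varepsilon$. In particular $r_k\le2\sigma_k$.

*Proof.* The first two claims hold by goodness and by construction. A test can fire in round $n$ only if the corresponding true difference exceeds $(1-2\varepsilon)\beta_n\ge\beta_n/2$. We apply this in three places.

- Rejection of $j$ requires $\beta_n\le2q_j$.
- In episode $\dagger$, an arm $k\ge a$ either survives until the rejection, when $\beta_n\le2q_\dagger$, or is deleted with $\beta_n\le2\Delta_k$.
- In episode $a$, an arm $k>a$ is deleted with $\beta_n\le2\max(f_k,\Delta_k)\le2f_k/\rho$. The best expensive arm cannot be filtered, so it is gated with $\beta_n\le2\min_{k>a}f_k$.

Since $q_j\le\Delta_j$ and further samples only shrink the radii, the bounds on the radii follow.

These bounds give $|\max_km_k-\mu^*|\le2\varepsilon q_\dagger$. Hence the errors of $\hat q_j$, $\hat\Delta_k$ and $\hat f_k$ are at most $4\varepsilon q_j$, $4\varepsilon\max(\Delta_k,q_\dagger)$ and $4\varepsilon f_k$. This gives the relative errors. The last claim uses $q_k\le\rho\Delta_k$. ∎

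It follows that, for $k>a$,
$$\mu_k-6h_k\le l_k\le\mu_k-4h_k,\qquad\mu_a-4h_a\le l_a\le\mu_a.\tag{8}$$
Also $\mu_k\le u_k\le\mu_k+3h_k$ for all $k$.

The next lemma shows that replacing the means by these bounds loses only a factor $1+O(\varepsilon/\kappa)$. Its main device is to absorb the errors of the inexpensive high-reward arms into a shift of the level $x$.

**Lemma C.4 (Stability).** Let $t=\varepsilon/\kappa\le10^{-3}$, $\chi=1+100t$ and $w\in W$. Define $w'_j=\chi w_j$ for $j<a$ and $w'_k=\min(\chi w_k,h_a^{-2})$ for $k>a$. Then $w'$ satisfies (3). It also satisfies (4) in each of two cases:

1. $w_j\le q_j^{-2}$ for all $j<a$;
2. Step 3 has sampled with a budget $B\ge\langle p,w\rangle$.

*Proof.* **Constraint (3).** Let $\theta=\mu_a/\rho$, so that $\theta-\mu_k=f_k/\rho$. By Lemma C.3,
$$(u_k-\mu_k)+(\theta-l_a/\rho)\le14\varepsilon(\theta-\mu_k).$$
So the lower limit in (3) is at most $f_k^{-2}\le h_a^{-2}$.

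In Model B with $\theta\ge1+\kappa$, we have $l_a/\rho\ge(1-8\varepsilon)\theta>1$, and the lower limit is zero. In all other cases Lemma A.3 gives
$$d_\uparrow(u_k,l_a/\rho)\ge(1-14\varepsilon)^2e^{-28t}d(\mu_k,\theta)\ge d(\mu_k,\theta)/\chi.$$
By (1), the lower limit is at most $\chi w_k$.

**Choice of the shift.** Assume $a>1$, since otherwise (4) is empty. Let $\mathcal S=\{k>a:\rho\mu_k>\mu_\dagger\}$. For $k\in\mathcal S$ we have $\rho\Delta_k<q_\dagger$, and so $7h_k\le s_0:=14\varepsilon q_\dagger/\rho$. We claim that some $s\in[4h_a,s_0]$ satisfies, for all $j<a$,
$$E_j:=w_j(3h_j+\rho s)^2+\sum_{k\in\mathcal S}w_k\big((7h_k-s)^+\big)^2\le400\varepsilon^2.\tag{9}$$

In case 1, take $s=s_0$. The sum vanishes and $3h_j+\rho s\le20\varepsilon q_j$.

In case 2, $h_k\le\varepsilon\sqrt{\sigma_k/B}$. Here $\sigma_j\le2p_j$ for $j<a$, and $\sigma_k\le p_k+2p_\dagger$ for $k\in\mathcal S$. Take $s=\min\{s_0,\,7\varepsilon\sqrt{2p_\dagger/B}\}$. Then
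$$3h_j+\rho s\le10\varepsilon\sqrt{2p_j/B},\qquad(7h_k-s)^+\le7\varepsilon\sqrt{p_k/B}.$$
Thus $E_j\le200\varepsilon^2\langle p,w\rangle/B$.

In both cases $s\ge4h_\dagger\ge4h_a$, which proves the claim.

**Constraint (4).** It suffices to treat $\max(l_a,\mu_\dagger/\rho-s)\le x\le\mu^*$. From $\mu^*$ upward the sum in (4) vanishes and the first term is nondecreasing. At $x=\mu_\dagger/\rho-s$ the first term vanishes for $j=\dagger$. The sum alone is then at least 1, which covers all smaller $x$ and every $j$.

Fix such an $x$ and some $j<a$. Put $y=x+s\ge\max(\mu_a,\mu_\dagger/\rho)$. Constraint (2), which extends above $\mu^*$ by monotonicity, gives
$$w_jd_\uparrow(\mu_j,\rho y)+\sum_{k\in\mathcal S}w_kd_\downarrow(\mu_k,y)\ge1.\tag{10}$$

Call $k\in\mathcal S$ *capped* if $w'_k=h_a^{-2}$. If a capped arm has $l_k-x\ge h_a$, its term alone satisfies (4). Otherwise (8) gives $(\mu_k-y)^+\le(7h_k-s)^+$ for every capped arm. For the uncapped arms and for $j$,
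$$(\mu_k-y)^+\le(l_k-x)^++(7h_k-s)^+,\qquad(\rho y-\mu_j)^+\le(\rho x-u_j)^++3h_j+\rho s.$$

In Model B, each argument moves by at most $14\varepsilon$ and stays within $14\varepsilon$ of $[\kappa,1-\kappa]$. Lemma A.3 therefore applies. Let
$$D=w_jd_\uparrow(u_j,\rho x)+\sum_{k\in\mathcal S\text{ uncapped}}w_kd_\downarrow(l_k,x).$$
Applying Lemma A.3 and Minkowski's inequality to (10), and then using (9), we get
$$1\le e^{14t}\sqrt D+\sqrt{2E_j/\kappa}\le e^{14t}\sqrt D+29t.$$
Hence $\chi D\ge(1+100t)(1-86t)\ge1$, which is (4) for $w'$. ∎

**Lemma C.5 (Cost of planning and verifying).** In a good phase, Steps 2–4 are not abandoned, the test in Step 4 passes, and their regret is at most $8H\Lambda$. If $\varepsilon\le\kappa/1000$, their regret is also at most
$$(1+110\varepsilon/\kappa)V\Lambda+C(H+KV)b.$$

*Proof.* Let $B$ be the final budget, with $B=0$ if Step 3 is skipped.

**Infeasible expensive arms.** If $k>a$ and $q_k>0$, then $\mu_k<\mu_a$, so $l_k\le l_a$ by (8). Such an arm does not appear in (4), and $\hat w_k$ equals its lower limit in (3). Hence, for $w$ and $\chi$ as in Lemma C.4,
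$$\langle r,\hat w\rangle\le\frac{U}{1-4\varepsilon}+\chi\lambda\sum_{k>a}q_kw_k.\tag{11}$$

**A crude bound.** Apply case 1 of Lemma C.4 to $w^\circ$, with the divergence of Model G and $\kappa=1$. The resulting vector is feasible for (P) in either model, since $d(x,y)\ge2(x-y)^2$. Let $H_0=\langle p,w^\circ\rangle\le H$. At every solution of (P) we get $U\le2H_0$, and (11) gives $\langle r,\hat w\rangle\le2H$. In particular Step 3 terminates.

If $B$ is the initial budget, then $KB\le2\lambda/q_\dagger\le2H_0$. Otherwise the exit test failed at $B/2$, so $B<4H_0$ and $KbB<H_0\Lambda$. In either case
$$B\le4H_0,\qquad KbB\le H\Lambda.\tag{12}$$

**The pull limit.** Locate returned within $e^{L_i}$ pulls, so Lemma C.3 gives $g_k^{-2}\le4e^{L_i}/b\le e^{L_i}$. When $a>1$, it follows that
$$H_0/(\lambda q_\dagger)\le K\xi e^{3L_i/2}.$$
All $\sigma_k$, and all $\hat p_j$ with $j<a$, are at least $\lambda q_\dagger/2$. By (12) and $b\le\Lambda/20$, every $n_k$ is at most $e^{5L_i/2}$. The same bound holds for $\hat w_j\le U/\hat p_j$ and for $h_a^{-2}\le n_a$.

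Steps 2–4 thus use at most $2K\Lambda e^{5L_i/2}\le e^{4L_i}$ pulls. The test in Step 4 passes, because $m'_k$ and $m_k$ are both within $h_k$ of $\mu_k$.

**Regret.** Locate's samples have regret at most $5bH$. Step 3 adds at most $2KbB+H$, because $r_k\le2\sigma_k$ and $\sum_kr_k\le H$. Step 4 repeats both sets of samples and adds at most $\Lambda\langle r,\hat w\rangle+H$. The regret of Steps 2–4 is therefore at most
$$8bH+4KbB+\Lambda\langle r,\hat w\rangle.\tag{13}$$
By (12), this is at most $8H\Lambda$.

**The sharp bound.** Let $\varepsilon\le\kappa/1000$ and fix any $w\in W$. By case 2 of Lemma C.4, every budget of at least $\langle p,w\rangle$ yields
$$U\le(1+4\varepsilon)\chi\langle p,w\rangle\le2\langle p,w\rangle.\tag{14}$$
When $a=1$, (14) holds without Step 3. A budget of at least $2\langle p,w\rangle$ passes the exit test. Since $w$ is arbitrary, $KB\le2H+4KV$.

At exit, either $U\Lambda\le4KbB$ or $U\le B$. In the second case (14) holds: by Lemma C.4 if $B\ge\langle p,w\rangle$, and trivially otherwise. With (11), both cases give
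$$\Lambda\langle r,\hat w\rangle\le(1+110\varepsilon/\kappa)\Lambda\langle r,w\rangle+5KbB.$$
Take the infimum over $w$ and substitute into (13). ∎

### C.3 Bound the Probability of a Wrong Commitment

**Lemma C.6.** Condition on any history that reaches Step 4 with $\hat a\ne a$. The test passes with probability at most $1/T$.

*Proof.* Given this history, the fresh means are independent and have fixed sample sizes. We apply Lemma A.2 in three cases.

- *$\mu_{\hat a}<l_{\hat a}$.* Passing requires $m'_{\hat a}>\mu_{\hat a}+h_{\hat a}$. This has probability at most $e^{-2\Lambda}$.
- *$\mu_{\hat a}\ge l_{\hat a}$ and $a>\hat a$.* Then $i^*>\hat a$ and $\mu^*>l_{\hat a}/\rho$. Passing requires $m'_{i^*}\le u_{i^*}$. By (3), this has probability at most $e^{-\Lambda}$.
- *$\mu_{\hat a}\ge l_{\hat a}$ and $a<\hat a$.* Put $x=\mu^*\ge l_{\hat a}$, so that $\mu_a\ge\rho x$ and $\mu_k\le x$ for all $k$. Passing requires $m'_a\le u_a$ and $m'_k\ge l_k$ for all $k>\hat a$. By (4) with $j=a$, the product of these probabilities is at most $e^{-\Lambda}$.

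An infinite divergence makes the corresponding probability zero, since every arm is sampled at least once. ∎

### C.4 Bound Cost and Quality Regret

**Proof of Theorem 3.1.** Reaching the horizon early only removes pulls. If no phase is run, (5) is Lemma C.2. Otherwise we first account for errors.

A bad phase uses at most $2e^{4L_i}$ pulls. A wrong $\hat a$ in phase $i$ has probability at most $e^{-7L_i}$. By Lemma C.6 it then causes at most one expected pull after Step 4. By (7), all these errors contribute at most
$$\sum_i\big(2e^{-3L_i}+e^{-7L_i}\big)\le1$$
expected pulls, and hence regret at most $H$.

The calls to Locate in good phases cost at most $5H\sum_ib_i\le H\Lambda/2$. A run contains either Steps 2–4 of a good phase or Step 5, but not both. By Lemmas C.5 and C.2, either one costs at most $8H\Lambda+K\sum_kr_k$ in conditional expectation. Since $H\le H\Lambda/2$, this proves (5).

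For (6), let $\iota$ be the first index with $L_\iota\ge L$. Then $b_\iota\le12L/\varepsilon^2$. If $b_\iota>\Lambda/20$, then $\Lambda\le240L/\varepsilon^2$, and (6) follows from (5).

Assume now that $b_\iota\le\Lambda/20$. Locate never gives arm $a$ more samples than the most sampled other arm. So in a good phase $i\ge\iota$ it returns within $5Kb_i\max_kv_k\le e^{L_i}$ pulls. A phase $i>\iota$ is therefore reached only if phase $i-1$ is bad.

By Lemma C.5, the expected regret of all good phases is at most
$$(1+110\varepsilon/\kappa)V\Lambda+C(H+KV)\Big(\sum_{i\le\iota}b_i+\sum_{i>\iota}b_ie^{-7L_{i-1}}\Big).$$
The last bracket is $O(L/\varepsilon^2)$.

Step 5 is reached only if some phase is bad, which has probability at most $\sum_ie^{-7L_i}\le1/\Lambda$. It thus contributes at most $8H+K\sum_kr_k$. Adding the error term $H$ proves (6). ∎

**Proof of Theorem 3.2.** Let $w\in W$ satisfy $w\le w^\circ$. By case 1 of Lemma C.4, the vector $w'$ satisfies (3) and (4). It also satisfies the new constraints, since $\chi(1+4\varepsilon)^2\le2$. The proof of Lemma C.5 therefore applies with $B=0$. It bounds the regret of Steps 2–4 by $(1+110\varepsilon/\kappa)V^\circ\Lambda+8bH$. The weighted bound then follows as in the proof of (6).

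For a single arm $k$, Steps 2–4 of a good phase use at most $5bv_k+1+2\Lambda/\hat g_k^2\le3v_k\Lambda$ pulls. The alternative, Step 5, uses at most $8v_k\Lambda+K$ in expectation. Good calls to Locate use at most $v_k\Lambda/2$ pulls, and errors add at most one. The total is at most $9v_k\Lambda+K$. ∎

**Proof of Corollary 3.3.** Consistency follows from (5), because $r_k>0$ for $k\ne a$. On a fixed instance, (6) gives
$$\mathrm{Reg}(T)\le V\Lambda+O(\Lambda^{2/3}\log\Lambda).$$
Theorem 2.3 gives the matching lower bound.

The set $\mathcal R$ is closed, and by Theorem 2.3 it contains the achievable set. The achievable set is closed upward. It is also convex, since a policy may randomize once at the start.

Suppose a point of $\mathcal R$ lay outside its closure. A linear functional with nonnegative coefficients would separate the two strictly. Both lie in the nonnegative quadrant, so we may increase the coefficients slightly to make them positive. This contradicts the fact that PV-CS attains $\inf_{\mathcal R}(y_1+\lambda y_2)=V$ for every $\lambda>0$. ∎
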